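# A short proof of global convergence for a modified Dai-Yuan algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ahmed et al. recently proposed a modified Dai-Yuan projection method for monotone equations $F(x)=0$ on a closed convex set. Assuming that $F$ is Lipschitz continuous and has a zero in that set, they showed that every infinite sequence of iterates satisfies $\liminf\|F(x_k)\|=0$. We give a short, self-contained proof under the same hypotheses. The line search is analyzed by comparing each trial residual with the current one, so no sequence has to be shown to be bounded, and neither subsequences nor contradiction are needed. The proof gives an explicit bound on $\sum_k\min\{1,\|F(x_k)\|\}^4$, and hence the stronger conclusion $\|F(x_k)\|\to0$.

**Keywords:** monotone equations; conjugate gradient method; hyperplane projection; line search; global convergence

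**Mathematics Subject Classification:** 65K10, 65H10

## 1. Introduction

A sparse signal $v$ is commonly recovered from measurements $h\approx\mathcal Av$ by minimizing $\frac12\|\mathcal Av-h\|^2+\tau\|v\|_1$, where $\tau>0$. Figueiredo et al. [2] turned this problem into a quadratic program in the positive and negative parts of $v$. Xiao et al. [3] wrote the optimality conditions of that program as

$$\min\{x,Bx+\Omega\}=0,\qquad x\ge0, \tag{1.1}$$

where $M=(\mathcal A,-\mathcal A)$, $B=M^TM$ and $\Omega=\tau\mathbf 1-M^Th$. This motivates the general problem

$$F(x)=0,\qquad x\in C. \tag{1.2}$$

Throughout the paper, $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in\mathbb R^n. \tag{1.3}$$

**Remark 1.1.** *If the data are scaled so that $\|\mathcal A\|\le1$, then $\|I-B\|\le1$. The left side of (1.1) equals $x-((I-B)x-\Omega)_+$, the identity minus a nonexpansive map, so it is then monotone and Lipschitz continuous.*

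Many methods for (1.2) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [4]. Ahmed et al. [1] did this with a two-branch modification of the Dai-Yuan direction [5]. Their line search, like that of Li and Li [6], is weighted by the norm of $F$ at the trial point. Their main result [1, Theorem 3.4] states that $\liminf\|F(x_k)\|=0$ when $F$ is Lipschitz continuous and (1.2) is solvable. Its proof estimates the step size, shows that five sequences are bounded, and ends with a contradiction.

Related methods have been analyzed in general frameworks by Gonçalves and Menezes [7] and by Ou and Li [8]. The shortest proofs known to us are of two kinds. The first bounds the iterates and directions, extracts convergent subsequences, and passes to the limit in a failed line search test; see Jin et al. [9, Theorem 4.1] and Hamiss et al. [10, Theorem 1]. The second applies the Lipschitz condition to the failed test; see [10, Lemma 7 and Theorem 2] and [9, Lemma 4.3]. It relies on the fact that those algorithms cap the weight in the line search by a constant. Similarly, Kimiaei et al. [11] obtain a residual rate for a test with constant weight. The algorithm of [1] has no cap, so the second approach also requires a chain of boundedness arguments before it can be applied.

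The objectives of this note are:

- To treat both branches of the direction in [1] by one formula.
- To obtain termination of the line search and a lower bound on the step from one inequality, without any boundedness argument.
- To deduce [1, Theorem 3.4], with a full limit and an explicit bound, from one telescoping sum.

Section 2 describes the algorithm and estimates its directions. Section 3 proves the theorem, and Section 4 concludes.

## 2. Motivation and algorithm

Our starting point is that the line search test is positively homogeneous in the trial residual. Only the direction of that residual matters, so it should suffice to control its deviation from the current residual in relative terms.

Let $P_C$ be the Euclidean projection onto $C$. Apart from the Cauchy-Schwarz and triangle inequalities, the main proof uses only the standard property

$$\|P_C(x)-y\|\le\|x-y\|,\qquad\forall x\in\mathbb R^n,\ y\in C. \tag{2.1}$$

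We recall the direction of [1], which was modeled on those of Dong et al. [12] and Aminifard and Babaie-Kafaki [13]. Fix $\gamma,t>0$ and write $F_k=F(x_k)$. For a step size $\vartheta_k\in(0,1]$, let

$$s_k=\vartheta_kd_k,\qquad\psi_k=x_k+s_k,\qquad\bar y_k=F(\psi_k)-F_k+\gamma\|F_{k+1}\|\frac{s_k}{\|s_k\|}.$$

Then $d_0=-F_0$ and

$$d_{k+1}=\begin{cases}-\lambda_{k+1}F_{k+1}+\beta_k^{NDY}d_k,&F_{k+1}^Td_k>0,\\ -F_{k+1}+\beta_k^{MDY}d_k,&F_{k+1}^Td_k\le0,\end{cases} \tag{2.2}$$

where

$$\beta_k^{MDY}=\frac{\|F_{k+1}\|^2}{d_k^T\bar y_k},\qquad\lambda_{k+1}=1+\frac{F_{k+1}^Td_k}{\|F_{k+1}\|^2}\beta_k^{MDY},$$

$$\beta_k^{NDY}=\left(1-\frac{F_{k+1}^Ts_k}{d_k^T\bar y_k}\right)\beta_k^{MDY}-t\frac{\|F_{k+1}\|^2F_{k+1}^Ts_k}{(d_k^T\bar y_k)^2}.$$

The following estimates appear in [1], where each is checked separately on the two branches.

**Lemma 2.1.** *Let $K=1+2/\gamma+(1+t)/\gamma^2$. As long as the residuals $F_k$ are nonzero, the directions are well defined and*

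$$-F_k^Td_k\ge\|F_k\|^2,\qquad\|F_k\|\le\|d_k\|\le K\|F_k\|. \tag{2.3}$$

*Proof.* The case $k=0$ is clear. Assume (2.3) for $k$, so that $d_k\ne0$, and let $u=F_{k+1}\neq0$. Monotonicity gives $d_k^T(F(\psi_k)-F_k)\ge0$, hence $d_k^T\bar y_k\ge\gamma\|u\|\|d_k\|>0$. Put

$$w=\frac{d_k}{d_k^T\bar y_k},\qquad r=\max\{0,u^Tw\},\qquad\text{so that}\quad r\le\|u\|\|w\|\le\frac1\gamma.$$

Both branches of (2.2) read

$$d_{k+1}=-(1+r)u+\big(1-(1+t)\vartheta_kr\big)\|u\|^2w.$$

The triangle inequality gives $\|d_{k+1}\|\le K\|u\|$. Since $r\,u^Tw=r^2$ and $r\ge u^Tw$, we also have

$$-u^Td_{k+1}=\big(1+(r-u^Tw)+(1+t)\vartheta_kr^2\big)\|u\|^2\ge\|u\|^2.$$

By Cauchy-Schwarz, this implies $\|d_{k+1}\|\ge\|u\|$. □

**Algorithm 1. Modified Dai-Yuan method [1]**

**Input:** $x_0\in C$, $\epsilon\ge0$, $\beta,\delta\in(0,1)$, $\phi\in(0,2)$ and $\gamma,t>0$. Set $k=0$.

1. If $\|F_k\|\le\epsilon$, stop. Otherwise compute $d_k$ as above.

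2. Let $\vartheta_k$ be the first $\vartheta$ among $1,\beta,\beta^2,\dots$ for which
$$-F(x_k+\vartheta d_k)^Td_k\ge\delta\vartheta\|F(x_k+\vartheta d_k)\|\|d_k\|^2. \tag{2.4}$$

3. If $\psi_k\in C$ and $\|F(\psi_k)\|\le\epsilon$, return $\psi_k$ and stop. Otherwise set
$$x_{k+1}=P_C[x_k-\phi\Phi_kF(\psi_k)],\qquad\Phi_k=\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}. \tag{2.5}$$

4. Increase $k$ by one and return to Step 1.

We call iteration $k$ *complete* if it produces $x_{k+1}$ by (2.5). This presupposes $F_k\ne0$ and $F(\psi_k)\ne0$; see Remark 3.5. When the algorithm generates an infinite sequence, as in [1, Theorem 3.4], every iteration is complete.

## 3. Convergence results

Besides monotonicity, the hypotheses of [1] are the following.

**Assumption A.** There is $\bar x\in C$ with $F(\bar x)=0$.

**Assumption B.** There is a constant $L$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$. Enlarging it if necessary, we take $L\ge1$.

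As in Armijo's classical argument [14], we show that every sufficiently short trial step is accepted. The point is that both sides of (2.4) can be compared with $\|F_k\|$.

**Lemma 3.1.** *Suppose that iteration $k$ reaches Step 2, that $0<\eta\le\min\{\|F_k\|,1/(3K)\}$, and that*

$$\|F(z)-F_k\|\le\frac{\|F_k\|}{3K}\qquad\text{whenever }\|z-x_k\|\le\eta. \tag{3.1}$$

*Then the line search terminates and $\|s_k\|\ge\beta\eta$.*

*Proof.* Let $e=d_k/\|d_k\|$. By (2.3), $-F_k^Te\ge\|F_k\|/K$. Consider a trial point $z=x_k+\ell e$ with $\ell=\vartheta\|d_k\|\le\eta$. Then $\|F(z)\|\le2\|F_k\|$ by (3.1), and $\delta\ell\le1/(3K)$. Hence

$$-F(z)^Te\ \ge\ \frac{\|F_k\|}{K}-\frac{\|F_k\|}{3K}\ =\ \frac{2\|F_k\|}{3K}\ \ge\ \delta\ell\|F(z)\|. \tag{3.2}$$

Multiplying by $\|d_k\|$ gives (2.4). The trial lengths start at $\|d_k\|\ge\|F_k\|\ge\eta$ and shrink by the factor $\beta$. One of them therefore lies in $(\beta\eta,\eta]$, and the search stops there at the latest. □

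The next lemma is the projection estimate of Solodov and Svaiter [4], in the form used in [1]. We include its usual proof.

**Lemma 3.2.** *If $\bar x\in C$, $F(\bar x)=0$ and iteration $k$ is complete, then*

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\delta^2\|s_k\|^4. \tag{3.3}$$

*Proof.* Let $\nu=F(\psi_k)/\|F(\psi_k)\|$ and $\rho=\nu^T(x_k-\psi_k)$. By (2.4), $\rho\ge\delta\|s_k\|^2$. By monotonicity, $\nu^T(\psi_k-\bar x)\ge0$, that is, $\nu^T(x_k-\bar x)\ge\rho$. Since $\Phi_kF(\psi_k)=\rho\nu$, inequality (2.1) yields

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x-\phi\rho\nu\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\rho^2.\qquad\square$$

**Theorem 3.3.** *Let $F$ be monotone and let Assumptions A and B hold. Then every line search in Algorithm 1 terminates. If iterations $0,\dots,N-1$ are complete, then*

$$\sum_{k=0}^{N-1}\min\{1,\|F_k\|\}^4\le\left(\frac{3KL}{\beta}\right)^4\frac{\|x_0-\bar x\|^2}{\phi(2-\phi)\delta^2}. \tag{3.4}$$

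*In particular, every infinite sequence generated by Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|F_k\|=0.$$

*Proof.* By Assumption B, Lemma 3.1 applies with $\eta=\min\{1,\|F_k\|\}/(3KL)$. Thus the line search terminates and

$$\|s_k\|\ge\frac{\beta}{3KL}\min\{1,\|F_k\|\}.$$

Inserting this in (3.3) and summing over $k$ gives (3.4). For an infinite sequence the series converges, so its terms tend to zero. □

This completes the proof of [1, Theorem 3.4]. The same lemmas also work without Assumption B. Conclusions of the following type are known for related frameworks; see [8, Theorem 3.6], as quoted in [9, Theorem 2.1].

**Corollary 3.4.** *Let $F$ be monotone and continuous, and let Assumption A hold. Then every line search in Algorithm 1 terminates, and every infinite sequence of iterates converges to a solution of (1.2).*

*Proof.* Continuity at $x_k$ supplies an $\eta$ for Lemma 3.1, so each line search terminates. For an infinite sequence, (3.3) gives $s_k\to0$ and $\|x_k-\bar x\|\le R:=\|x_0-\bar x\|$.

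Fix $a>0$. Since $F$ is uniformly continuous on the closed ball of radius $R+1$ about $\bar x$, a single $\eta>0$ satisfies the hypotheses of Lemma 3.1 for all $k$ with $\|F_k\|\ge a$. For these indices $\|s_k\|\ge\beta\eta$, so there are only finitely many of them. Thus $F_k\to0$.

The bounded sequence $\{x_k\}$ has a cluster point $x^*\in C$, and $F(x^*)=0$. By Lemma 3.2 applied to $x^*$, the distances $\|x_k-x^*\|$ are nonincreasing. Hence they tend to zero. □

**Remark 3.5.** *Formula (2.5), taken from [1], is undefined when $F(\psi_k)=0$ and $\psi_k\notin C$. This can happen: for $F(a,b)=(a,0)$, $C=\{(a,b):a=b\}$, $x_0=(1,1)$ and $\epsilon<1$, one gets $\psi_0=(0,1)$. Such a run generates no infinite sequence, so it conflicts with neither [1, Theorem 3.4] nor Theorem 3.3.*

*The breakdown is avoided by also rejecting, in Step 2, any trial point outside $C$ at which $F$ vanishes. All the proofs above remain valid, because (3.2) shows that $F(z)\neq0$ at the short trial steps used there. With this safeguard, Assumptions A and B, and $0<\epsilon\le1$, the algorithm returns a point of $C$ with residual at most $\epsilon$. The number of complete iterations is at most $\epsilon^{-4}$ times the right side of (3.4).*

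## 4. Conclusions

For a monotone Lipschitz map with a zero in $C$, each complete iteration of the modified Dai-Yuan method reduces the squared distance to that zero by at least a fixed multiple of $\min\{1,\|F_k\|\}^4$. Global convergence follows by summation.

The direction bounds and the projection estimate are known. The simplification lies in the single formula for the direction and in the relative estimate (3.2). That estimate replaces the separate termination argument for the line search, the bounds on $\{x_k\}$, $\{F_k\}$, $\{\psi_k\}$, $\{F(\psi_k)\}$ and $\{d_k\}$, and the final contradiction in [1]. It also makes the subsequences and the capped weight of [9, 10] unnecessary for Theorem 3.3.
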